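\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf The Length--Degree Trade-off for the Drift\\ of the Observable Canonical Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observable canonical form of a single-input-single-output rational system is a chain of integrators closed by one rational drift function. The chain may be longer than the dimension $n$ of the system. It is determined how far a longer chain can lower the degree of the drift. Whenever the form exists, all sufficiently long chains have drift degree at most $n+1$. For a generic polynomial system of degree $d\ge2$ no chain does better. For such a system, a length $N>n$, and a degree $k>n$, put $m=\min(N,k)$. The threshold for attaining drift degree at most $k$ at length $N$ is then
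\[
 \max(N,k)\asymp (m-n)\,d^{\,n/(m-n)},
\]
with constants which depend only on $n$. The same threshold governs the algebraic differential equations of order at most $N-1$ and degree at most $k$ for the output. Up to these constants, it is the worst case among rational systems of degree at most $d$ on $\R^n$.
\end{abstract}

\section{INTRODUCTION}

This paper establishes how simple the drift of the observable canonical form of N\v{e}mcov\'a and van Schuppen \cite{NS} can be made.

That form was proposed as a parametrization for system identification, where the degrees of its functions govern the number of coefficients to be estimated. Its state set is a variety, so the number $N$ of state variables is not tied to the dimension $n$. For a generic polynomial system of degree $d\ge2$ the shortest form has $N=n+1$, and its drift has degree of order $d^n$. One may hope to lower the degree by using more state variables.

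The main result, Theorem \ref{th:main}, consists of a lower bound which limits this improvement for every length and every degree, and an upper bound which matches it. For generic polynomial systems of fixed dimension $n$ and degree $d\to\infty$ it has these consequences.
\begin{itemize}
\item Drift degree $n$ or less is not attained at any length.
\item For fixed $k>n$, the least length with drift degree at most $k$ is $\Theta(d^{\,n/(k-n)})$.
\item For fixed length $N>n$, the drift degree is $\Theta(d^{\,n/(N-n)})$.
\item A dense parametrization of the drift has $\Theta(d^{\,n(n+1)})$ coefficients at the shortest length, and $d^{\,n+o(1)}$ coefficients at the best length.
\end{itemize}
The lower bound applies to every realization in chain form, minimal or not, and also to the equations of its state variety. The upper bound concerns the drift. The input terms and the variety cannot always be simplified, see Example \ref{ex:input}.

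Section \ref{sec:problem} states the problem and describes earlier work. Sections \ref{sec:systems} and \ref{sec:forms} contain definitions and examples. The theorem is proven in Section \ref{sec:theorem}.

\section{PROBLEM FORMULATION}\label{sec:problem}

With the input set to zero, a chain of $N$ integrators closed by a rational function is a differential equation of order $N$ for the output. The question is therefore one of eliminating the state. The connection between rational realizations and algebraic input-output equations was developed by Y. Wang and E.D. Sontag \cite{WS}.

Most quantitative work concerns the equation of least order. Y. Mukhina and G. Pogudin \cite{MP1,MP2} have bounded its support for polynomial systems, and have proven sharpness in several cases in which the output is a coordinate. Further support bounds are due to G. Jeronimo and L. Lanciano \cite{JL}. A lower bound at the least order does not exclude equations of higher order and much smaller degree.

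For linear differential and difference operators, the exchange of order for degree is described by order--degree curves \cite{BCSLS,CK}. The work closest to this paper is that of M. Kauers and R. Pag\`es \cite{KP}, who obtained such a curve for nonlinear elimination. Their Theorem 12 treats implicit systems under a complete-intersection hypothesis. At order $r$ it guarantees an equation once the degree exceeds a number which is at least $(r+1)(\Delta-1)$, where $\Delta$ is the product of the degrees of the given equations. They regard the growth of this bound with $r$ as an artifact of the proof, and leave its tightness open. For state-space systems the true shape of the curve is determined below.

The upper bound of this paper is a count of unknowns against equations, the standard method which is also used in \cite{KP}. The contribution is the matching lower bound. Its proof borrows three ideas. These are the classical triangularity of products of power sums \cite[Ch. I]{Mac}, the use of a Wronskian to obtain independent conditions along a curve \cite{CM}, and the collision of points into a multiple point, familiar from polynomial interpolation \cite{Ev}.

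\begin{problem}\label{prob}
Given $n$ and $d$, determine the pairs $(N,k)$ for which the observable canonical form of length $N$ of a system of dimension $n$ and degree $d$ is guaranteed to have drift degree at most $k$. In particular, determine the least degree which can be guaranteed if the length is free.
\end{problem}

\section{RATIONAL SYSTEMS}\label{sec:systems}

The field of rational functions on an irreducible real variety $X$ is denoted by $\R(X)$. Its transcendence degree over $\R$ is the dimension of $X$. Degrees of polynomials are total degrees unless stated otherwise.

\begin{definition}
A \emph{rational system} on $X$ has the representation
\begin{equation}\label{eq:system}
 dx/dt=f_0(x)+f_1(x)u,\qquad y=h(x),\qquad x(0)=x_0,
\end{equation}
where $f_0,f_1$ are rational vector fields tangent to $X$, $h\in\R(X)$, and all three are defined at $x_0$. Its \emph{zero-input response} is the germ at $t=0$ of the output for $u=0$. The Lie derivatives of $h$ along $f_0$ are denoted by
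\[
 b_j=L_{f_0}^{\,j-1}h,\qquad j\ge1 .
\]
Thus $y^{(j-1)}(t)=b_j(x(t))$ if $u=0$.
\end{definition}

\begin{definition}
The set $S(n,d)$ consists of the systems on $X=\R^n$ for which $h$ and the components of $f_0,f_1$ can be written over a common denominator $q$, with $q(x_0)\ne0$, such that $q$ and all numerators have degree at most $d$. The system is \emph{polynomial} if $q=1$.

The \emph{data} of a polynomial system in $S(n,d)$ are the coordinates of $x_0$ and the coefficients of all monomials of degree at most $d$ in $f_0,f_1,h$. The system is \emph{generic} if its data are algebraically independent over $\Q$.
\end{definition}

Lebesgue-almost every polynomial system is generic. The following argument will be referred to as \emph{specialization}. Consider a linear map on a finite-dimensional space whose matrix entries are polynomials over $\Q$ in the data. If the map is injective for one complex value of the data, then one of its maximal minors is a nonzero polynomial. The map is therefore injective for every generic system.

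\section{CANONICAL FORMS}\label{sec:forms}

\begin{definition}\label{def:chain}
A rational system on an irreducible variety $Z\subseteq\R^N$ is in \emph{chain form of length $N$} if it reads
\begin{equation}\label{eq:chain}
\begin{aligned}
 dz_i/dt&=z_{i+1}+G_i(z)u,\qquad i=1,\dots,N-1,\\
 dz_N/dt&=F(z)+G_N(z)u,\qquad y=z_1,
\end{aligned}
\end{equation}
with $F,G_1,\dots,G_N\in\R(Z)$. Its \emph{drift degree} is the least $k\ge1$ such that $F=P/Q$ in $\R(Z)$ for polynomials with $\deg P\le k$ and $\deg Q\le k-1$.

If $b_1,\dots,b_N$ generate $\R(X)$, then $z=(b_1(x),\dots,b_N(x))$ transforms (\ref{eq:system}) birationally into chain form on the Zariski closure of the image. The result is called the \emph{observable canonical form of length $N$} of the system.
\end{definition}

The drift degree is thus the least degree of an implicit equation $Q\,dz_N/dt=P$ for the drift. The structure (\ref{eq:chain}) is that of \cite[Def. IV.5]{NS}. That definition also asks for algebraic controllability and for $G_N\ne0$. Neither condition is needed for the bounds, and both hold for the generic systems considered below.

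That the $b_j$ generate $\R(X)$ is an assumption, which does not follow from minimality. For instance, the minimal system $dx/dt=u$, $y=x^2$ has $b_2=0$ and does not satisfy it.

\begin{definition}
Denote by $\cP_{N,k}$ the space of complex polynomials
\[
 R=Q(z_1,\dots,z_N)\,z_{N+1}-P(z_1,\dots,z_N),\qquad \deg P\le k,\quad \deg Q\le k-1 .
\]
An \emph{output equation of type $(N,k)$} is a nonzero $R\in\cP_{N,k}$ such that the zero-input response satisfies $R(y,y',\dots,y^{(N)})=0$.
\end{definition}

The case $Q=0$ is allowed. It comprises all algebraic differential equations with constant coefficients of order at most $N-1$ and degree at most $k$. Since $y$ is real, a complex equation exists if and only if a real one does. Note that
\begin{equation}\label{eq:dim}
 \binom{N+k}{k}\le\dim\cP_{N,k}\le2\binom{N+k}{k}.
\end{equation}

\begin{example}
The system $dx/dt=x^d+u$, $y=x$, $x_0=1$ is in chain form of length one, with drift degree $d$. Its form of length two lives on the curve $z_2=z_1^d$ and has $F=d\,z_2^2/z_1$. One additional state variable has lowered the drift degree to two. Theorem \ref{th:main} shows that a generic system of dimension one needs $\Theta(d)$ state variables for this.
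\end{example}

\begin{example}
Consider the system
\[
 dx_1/dt=x_1+x_1^2+u,\quad dx_2/dt=\sqrt2\,x_2+x_2^2,\quad y=x_1+x_2,\quad x_0=(1,1).
\]
By Proposition \ref{prop:model}, its zero-input response satisfies no quadratic differential equation with constant coefficients, of any order.
\end{example}

\begin{example}\label{ex:input}
For $dx/dt=x+(1+x^d)u$, $y=x$, the variety $Z$ is a line at every length, and each $G_i$ is a polynomial of degree $d$ on that line. For $dx/dt=x+u$, $y=x+x^d$ with $d\ge2$, the variety $Z$ is a plane curve of degree $d$ at every length $N\ge2$. A degree bound in terms of $n$ alone can therefore hold for all systems only for the drift.
\end{example}

\section{THE THEOREM}\label{sec:theorem}

The upper bound is proven first. The lower bound then starts from a system with a large finite symmetry group and with no output equation of degree $n$. A small perturbation of the output breaks the symmetry and splits the variety of output derivatives into many nearby sheets. An equation of degree $k$ for all these sheets would give, in the limit, an equation of degree at most $n$ for the symmetric system.

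Throughout the section,
\[
 m=\min(N,k),\qquad M=\max(N,k),\qquad\text{and, if } m>n,\qquad B=\binom{M+m-n}{m-n}.
\]

\begin{proposition}\label{prop:upper}
\begin{itemize}
\item[(a)] Let $m>n$ and $B\ge(2m^2d)^n$. For every system in $S(n,d)$ there is a nonzero real polynomial $R$ of degree at most $k$ with $R(b_1,\dots,b_N)=0$.
\item[(b)] For a rational system on any variety of dimension $n$, such an $R$ exists with $k=n+1$ for all sufficiently large $N$.
\item[(c)] If such an $R$ exists and the system has an observable canonical form of length $N$, then that form has drift degree at most $k$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By induction, $b_{j+1}=p_j/q^{2j+1}$ with $\deg p_j\le(2j+1)d$. Each monomial of degree at most $k$ in $b_1,\dots,b_N$ can therefore be written over $q^{k(2N-1)}$ with a numerator of degree less than $2kNd$. These numerators lie in a space of dimension at most $(2kNd)^n$. The number of monomials is
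\begin{equation}\label{eq:count}
 \binom{M+m}{m}=B\prod_{i=m-n+1}^{m}\frac{M+i}{i}>B\Big(\frac Mm\Big)^n .
\end{equation}
The right-hand side is at least $(2mMd)^n=(2kNd)^n$, so the monomials are linearly dependent.

(b) Write the system over a common denominator in the ambient coordinates. For $k=n+1$ the numerators in (a) have degree $O(N)$. The Hilbert polynomial of $X$ has degree $n$, so their restrictions to $X$ span a space of dimension $O(N^n)$. The number $\binom{N+n+1}{n+1}$ of monomials is larger if $N$ is large.

(c) Choose $R$ of least degree, and let $z_l$ be the last variable which occurs in it. Then $Q=\partial R/\partial z_l$ is a nonzero polynomial of smaller degree, hence $Q(b_1,\dots,b_l)\ne0$. The derivation $z_j\mapsto z_{j+1}$ does not raise degrees. Applying $L_{f_0}^{N+1-l}$ to $R(b_1,\dots,b_l)=0$ therefore gives
\[
 Q(b_1,\dots,b_l)\,b_{N+1}=P(b_1,\dots,b_N),\qquad \deg P\le k .
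\]
Since $F(b_1,\dots,b_N)=b_{N+1}$, it follows that $F=P/Q$.
\end{proof}

Fix positive numbers $\lambda_1,\dots,\lambda_n$ which are linearly independent over $\Q$. For an integer $D\ge1$ define the vector field and the polynomial
\begin{equation}\label{eq:model}
 L=\sum_{i=1}^n x_i(\lambda_i+x_i^D)\frac{\partial}{\partial x_i},\qquad p=x_1^D+\dots+x_n^D .
\end{equation}

\begin{proposition}\label{prop:model}
\begin{itemize}
\item[(a)] If $R$ is a nonzero complex polynomial of degree at most $n$, in any number of variables, then $R(p,Lp,L^2p,\dots)\ne0$.
\item[(b)] The Jacobian determinant of $p,Lp,\dots,L^{n-1}p$ is not identically zero.
\item[(c)] No nonzero polynomial vanishes on an arc of a trajectory of $L$ in $(0,\infty)^n$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $v_i=x_i^D$ and $\sigma_j=v_1^j+\dots+v_n^j$. Then $Lv_i=Dv_i(\lambda_i+v_i)$. Hence $L^{j-1}p$ is a polynomial in $v$ with leading form $c_j\sigma_j$, where $c_j=D^{j-1}(j-1)!$.

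(a) Give $z_j$ the weight $j$, and let $R_0$ be the part of $R$ of highest weight. It suffices to show that $R_0(c_1\sigma_1,c_2\sigma_2,\dots)\ne0$. Choose a monomial $z_{j_1}\cdots z_{j_l}$ of $R_0$ with the largest number $l$ of factors. Then $l\le n$. The monomial $v_1^{j_1}\cdots v_l^{j_l}$ occurs in $\sigma_{j_1}\cdots\sigma_{j_l}$ and in no other product of at most $l$ power sums. It therefore does not cancel.

(b) With respect to $v$, the Jacobian determinant has the leading form $\det(jc_jv_i^{j-1})$, which is a nonzero multiple of the Vandermonde determinant. Passing to $x$ multiplies it by $\prod_iDx_i^{D-1}$.

(c) The trajectory extends analytically to all $t\le0$, where $0<x_i(t)\le x_i(0)e^{\lambda_it}$. Thus $x_i^D$ is integrable on $(-\infty,0]$, and $e^{-\lambda_it}x_i(t)$ has a positive limit as $t\to-\infty$. Distinct monomials $x^\alpha$ then have distinct exponential rates $\lambda\cdot\alpha$. In a nonzero polynomial the monomial of smallest rate dominates, so the polynomial does not vanish on the whole trajectory. By analyticity it vanishes on no arc.
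\end{proof}

\begin{proposition}\label{prop:generic}
Consider a generic polynomial system in $S(n,d)$ with $d\ge2$.
\begin{itemize}
\item[(a)] No nonzero polynomial vanishes on the germ of its zero-input trajectory.
\item[(b)] The functions $b_1,\dots,b_n$ are algebraically independent, $b_{n+1}\notin\R(b_1,\dots,b_n)$, and $\R(b_1,\dots,b_{n+1})=\R(x)$.
\end{itemize}
Hence the system is algebraically controllable and rationally observable in the sense of \cite{NS}. It has an observable canonical form of length $N$ if and only if $N>n$. That form is defined at its initial state and has $G_N\ne0$.
\end{proposition}

\begin{proof}
(a) On the polynomials of any bounded degree consider the linear map $\phi\mapsto(L_{f_0}^l\phi(x_0))_{l\ge0}$. By Proposition \ref{prop:model}(c) it is injective for the drift (\ref{eq:model}) with $D=1$ and $x_0=(1,\dots,1)$. The claim follows by specialization.

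(b) The statements can be checked over $\C$. An automorphism of $\C$ carries the data of any generic system to those of any other. One may therefore assume that $(f_0,h)$ is as close as desired to the pair formed by the drift (\ref{eq:model}) with $D=d-1$ and the output $\sum_i2^ix_i^d$.

For this special pair, $b_j$ has the largest possible degree $d_j=d+(j-1)(d-1)$. Its leading form is a positive multiple of $\sum_i2^ix_i^d(x_i^{d-1})^{j-1}$. Suppose that these forms vanish for $j=1,\dots,n$ at a point $x\ne0$ of $\C^n$. Group the nonzero coordinates by the value of $x_i^{d-1}$. By the Vandermonde determinant, the sum of $2^ix_i^d$ over each group is zero. This is impossible, because the $x_i$ of a group have equal modulus and the largest weight $2^i$ exceeds the sum of the others.

The absence of a nontrivial common zero is an open condition, so it holds for the leading forms of $b_1,\dots,b_n$ of the generic system. Consequently $\C[x]$ is a finite module over $\C[b_1,\dots,b_n]$, and $b_1,\dots,b_n$ are algebraically independent. By B\'ezout's theorem,
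\begin{equation}\label{eq:bezout}
 [\C(x):\C(b_1,\dots,b_n)]=d_1\cdots d_n>1 .
\end{equation}

The leading forms of the components of $f_0$ are close to the $x_i^d$, so $f_0$ has finitely many complex equilibria. One of them, $x_e$, is close to the origin, and the Jacobian matrix $\Lambda$ of $f_0$ at $x_e$ has distinct eigenvalues. The equilibria and suitably scaled eigenvectors of $\Lambda$ are algebraic over the field generated by the coefficients of $f_0$. The coefficients of $h$ are algebraically independent over that field. Hence $h$ separates the equilibria and $dh(x_e)$ annihilates no eigenvector. The covectors $db_j(x_e)=dh(x_e)\Lambda^{j-1}$, $j=1,\dots,n$, are thus linearly independent.

Let $A=\C[b_1,b_2,\dots]$, and let $I\subset A$ be the ideal generated by all $b_j-b_j(x_e)$. The zero set of $I\C[x]$ is finite. It is invariant under the flow, because $b_j(x_e)=0$ for $j\ge2$. It therefore consists of equilibria at which $h=h(x_e)$, so it equals $\{x_e\}$. By the independence of the covectors, $I\C[x]$ is the maximal ideal of $x_e$. Thus $\C[x]=A+I\C[x]$. Nakayama's lemma, applied to the finite $A$-module $\C[x]/A$, gives $\phi\in1+I$ with $\phi\,\C[x]\subseteq A$. Hence the $b_j$ together generate $\C(x)$.

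If $b_{n+1}$ belonged to $\C(b_1,\dots,b_n)$, then this field would be closed under $L_{f_0}$ and would equal $\C(x)$, contrary to (\ref{eq:bezout}). Differentiating the minimal polynomial of $b_{n+1}$ over this field shows that $\C(b_1,\dots,b_{n+1})$ is closed under $L_{f_0}$. This proves (b).

Finally, the coordinate change and its inverse are defined over the field generated by the coefficients of $f_0$ and $h$. The coordinates of $x_0$ are algebraically independent over that field, so no denominator vanishes at the initial state. The polynomial $L_{f_1}b_N$ is nonzero, since it becomes $L^Np\ne0$ for $f_0=f_1=L$, $h=p$, $D=1$. Hence $G_N\ne0$.
\end{proof}

For the next two propositions let $m>n$ and put $r=k-n$. With $L$ as in (\ref{eq:model}), write
\[
 Jg=(g,Lg,\dots,L^Ng):\C^n\to\C^{N+1},\qquad g\in\C[x].
\]
Let $\Gamma$ be the group of $n$-tuples of $D$-th roots of unity, which acts on $\C^n$ coordinatewise. Then $Jp(\zeta x)=Jp(x)$ for all $\zeta\in\Gamma$. Put
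\[
 W=\{z\in\C^{N+1}\mid z_1=\dots=z_n=0\},
\]
and let $\cP_W$ be the space of restrictions to $W$ of the elements of $\cP_{N,r}$.

Call $a\in(0,\infty)^n$ \emph{regular} if the determinant of Proposition \ref{prop:model}(b) is nonzero at $a$. The image of the differential of $Jp$ at $a$ is then a complement of $W$. Denote by $\pi_a:\C^{N+1}\to W$ the projection along this image.

Call a finite family of points \emph{determining} for a finite-dimensional space of polynomials if only the zero element vanishes at all of them. This is a rank condition, so it persists under small displacements of the points.

\begin{proposition}\label{prop:sheets}
There exist $D\ge1$, $g\in\C[x]$, and a regular point $a$, such that
\[
 \max(D+1,\deg g)\le6mB^{1/n}
\]
and the family $\big(\pi_aJg(\zeta a)\big)_{\zeta\in\Gamma}$ is determining for $\cP_W$.
\end{proposition}

\begin{proof}
\emph{Case 1: $k\le N$.} Here $m=k$ and $B=\binom{N+r}{r}>N$. By (\ref{eq:dim}), the monomial basis of $\cP_{N,r}$ has at most $2B$ elements. Substitute $z_j=Y^{(j-1)}$ in these monomials, where $Y$ is a differential indeterminate. The results are linearly independent over $\R$, which is the field of constants of $\R(Y,Y',\dots)$.

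Elements of a differential field which are linearly independent over the constants have a nonzero Wronskian \cite[Ch. III]{Kap}. The present Wronskian is a polynomial in the $Y^{(j)}$ with $j<N+2B\le3B$. Choose real values of these variables at which it is nonzero.

Put $E=\lceil(3B)^{1/n}\rceil\ge2$. The $E^n\ge3B$ numbers $\lambda\cdot\alpha$ with $\alpha\in\{0,\dots,E-1\}^n$ are distinct. By the Vandermonde determinant there is a function
\[
 \eta(t)=\sum_\alpha\gamma_\alpha e^{(\lambda\cdot\alpha)t}
\]
whose derivatives at $t=0$ take the chosen values. Then $R(\eta,\dots,\eta^{(N)})\not\equiv0$ for every nonzero $R\in\cP_{N,r}$.

Define
\[
 g_0=\sum_\alpha\gamma_\alpha x^\alpha,\qquad L_0=\sum_i\lambda_ix_i\frac{\partial}{\partial x_i},\qquad J_0g_0=(g_0,L_0g_0,\dots,L_0^Ng_0),
\]
and take $D=r(E-1)+1$. For nonzero $R\in\cP_{N,r}$ the polynomial $R(J_0g_0)$ is nonzero, as is seen by substituting $x_i=e^{\lambda_it}$. Its degree in each variable is less than $D$, so it does not vanish on the whole grid $\Gamma$. Thus $(J_0g_0(\zeta))_{\zeta\in\Gamma}$ is determining for $\cP_{N,r}$.

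For a regular point $a$ put $g(x)=g_0(x_1/a_1,\dots,x_n/a_n)$. In the coordinates $\xi_i=x_i/a_i$ one has $L=\sum_i\xi_i(\lambda_i+a_i^D\xi_i^D)\,\partial/\partial\xi_i$. Hence $Jg(\zeta a)\to J_0g_0(\zeta)$ as $a\to0$. Regular points are dense in $(0,\infty)^n$, so $a$ can be chosen such that $(Jg(\zeta a))_{\zeta\in\Gamma}$ is determining for $\cP_{N,r}$.

For $j>n$, the $j$-th coordinate of $\pi_a(z)$ is $z_j$ minus a linear form in $z_1,\dots,z_n$. Composition with $\pi_a$ therefore maps $\cP_W$ injectively into $\cP_{N,r}$, and the projected family is determining for $\cP_W$. Finally, both $D+1$ and $\deg g$ are at most $(k+1)(E-1)\le6kB^{1/n}$.

\emph{Case 2: $N<k$.} Here $m=N$ and
\[
 \dim\cP_W\le2\binom{r+N-n}{N-n}\le2B .
\]
Take $D=\lceil(2B)^{1/n}\rceil$ and any regular point $a$. Since $|\Gamma|=D^n\ge\dim\cP_W$, there is a family $(\omega_\zeta)_{\zeta\in\Gamma}$ in $W$ which is determining for $\cP_W$. Seek $g$ in the form
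\[
 g=\sum_{j=0}^N(x_1^D-a_1^D)^jg_j,
\]
where each $g_j$ has degree less than $D$ in each variable. At the points of the grid $\Gamma a$,
\[
 L^lg=l!\,\kappa^lg_l+(\text{terms determined by }g_0,\dots,g_{l-1}),\qquad \kappa=Da_1^D(\lambda_1+a_1^D)\ne0 .
\]
By Lagrange interpolation, $g_l$ can be given arbitrary values on this grid. Choosing $g_0,\dots,g_N$ in turn, one obtains $Jg(\zeta a)=\omega_\zeta$ for all $\zeta\in\Gamma$. Both $D+1$ and $\deg g$ are at most $2ND\le6NB^{1/n}$.
\end{proof}

\begin{proposition}\label{prop:collision}
Let $D,g,a$ be as in Proposition \ref{prop:sheets}. For all sufficiently small $\varepsilon>0$, no nonzero $R\in\cP_{N,k}$ satisfies $R(J(p+\varepsilon g))=0$.
\end{proposition}

\begin{proof}
Suppose otherwise. Then there are positive numbers $\varepsilon_\nu\to0$ and $R_\nu\in\cP_{N,k}$ of norm one with $R_\nu(Jp+\varepsilon_\nu Jg)=0$. After passing to a subsequence, $R_\nu\to R\ne0$. By the invariance of $Jp$,
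\begin{equation}\label{eq:sheets}
 R_\nu\big(Jp(\xi)+\varepsilon_\nu Jg(\zeta\xi)\big)=0\qquad\text{for all }\xi\in\C^n,\ \zeta\in\Gamma .
\end{equation}

\emph{Step 1: the sheets as graphs.} For each $\zeta$ consider the equation
\[
 Jp(\xi)+\varepsilon Jg(\zeta\xi)=Jp(x)+w
\]
in the unknowns $(\xi,w)\in\C^n\times W$. Because $a$ is regular, the implicit function theorem gives a unique holomorphic solution near $(a,0)$, for $(x,\varepsilon)$ near $(a,0)$. For $\varepsilon=0$ the solution is $(x,0)$. Hence $w=\varepsilon w_\zeta(x,\varepsilon)$ with $w_\zeta$ holomorphic. Differentiating the equation with respect to $\varepsilon$ and applying $\pi_a$ gives
\[
 w_\zeta(a,0)=\pi_aJg(\zeta a).
\]
Thus $(w_\zeta(x,0))_{\zeta\in\Gamma}$ is determining for $\cP_W$ for all $x$ in a neighborhood $\Omega\subset\C^n$ of $a$.

\emph{Step 2: the multiplicity of the limit.} Fix $x\in\Omega$ and expand
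\[
 R_\nu(Jp(x)+w)=\sum_{j=0}^kH_{\nu,j}(w),\qquad w\in W,
\]
with $H_{\nu,j}$ homogeneous of degree $j$. The coefficients of the $H_{\nu,j}$ are bounded in $\nu$, and each $H_{\nu,j}$ has degree at most one in the last coordinate. Therefore
\[
 T_\nu=\sum_{j=0}^r\varepsilon_\nu^{\,j}H_{\nu,j}\in\cP_W .
\]
By (\ref{eq:sheets}) and Step 1, for large $\nu$ and all $\zeta\in\Gamma$,
\[
 T_\nu\big(w_\zeta(x,\varepsilon_\nu)\big)
 =-\sum_{j>r}\varepsilon_\nu^{\,j}H_{\nu,j}\big(w_\zeta(x,\varepsilon_\nu)\big)
 =O(\varepsilon_\nu^{r+1}).
\]
The maps $\cP_W\to\C^\Gamma$ of evaluation at the points $w_\zeta(x,\varepsilon_\nu)$ converge to an injective linear map. Hence all coefficients of $T_\nu$ are $O(\varepsilon_\nu^{r+1})$, and so $H_{\nu,j}\to0$ for $j\le r$. It follows that, for every $x\in\Omega$, the polynomial $w\mapsto R(Jp(x)+w)$ on $W$ has no terms of degree at most $r$.

\emph{Step 3: the contradiction.} By Step 2, all partial derivatives of order at most $r$ of the function $(x,w)\mapsto R(Jp(x)+w)$ vanish on $\Omega\times\{0\}$. The map $(x,w)\mapsto Jp(x)+w$ is biholomorphic near $(a,0)$. Hence every partial derivative of $R$ of order at most $r$ vanishes at $Jp(x)$ for $x$ near $a$, and then for all $x$. But $\deg R\le n+r$, so one of these derivatives, possibly $R$ itself, is a nonzero polynomial of degree at most $n$. This contradicts Proposition \ref{prop:model}(a).
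\end{proof}

\begin{theorem}\label{th:main}
Let $n,N,k\ge1$ and $d\ge2$. Put $m=\min(N,k)$, $M=\max(N,k)$, and, if $m>n$, $B=\binom{M+m-n}{m-n}$.
\begin{itemize}
\item[(a)] Assume that $m>n$ and $B\ge(2m^2d)^n$. Then every system in $S(n,d)$ has an output equation of type $(N,k)$ with $Q=0$. If the system has an observable canonical form of length $N$, then that form has drift degree at most $k$.
\item[(b)] Assume that $m\le n$, or that $m>n$ and $B\le\big(d/(6m)\big)^n$. Then a generic polynomial system in $S(n,d)$ has no output equation of type $(N,k)$. Every system in chain form of length $N$ with the same zero-input response has drift degree greater than $k$, and no nonzero polynomial of degree at most $k$ vanishes on its state variety.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition \ref{prop:upper}(a) and (c).

For part (b), by Proposition \ref{prop:generic}(a), an output equation of the generic system lies in the kernel of the linear map $R\mapsto R(b_1,\dots,b_{N+1})$ on $\cP_{N,k}$. This map is injective in each of the three possible cases.
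\begin{enumerate}
\item If $N\le n$, then injectivity follows from Proposition \ref{prop:generic}(b).
\item If $k\le n$, then it follows by specialization from Proposition \ref{prop:model}(a) with $D=1$.
\item If $m>n$, then $6mB^{1/n}\le d$. The drift $L$ and the output $p+\varepsilon g$ of Propositions \ref{prop:sheets} and \ref{prop:collision} thus have degree at most $d$, and injectivity follows by specialization.
\end{enumerate}
Now consider a system (\ref{eq:chain}) with the same zero-input response. Its zero-input trajectory is $(y,\dots,y^{(N-1)})$. A representation $F=P/Q$ with $\deg P\le k$ and $\deg Q\le k-1$ would give the output equation $Qz_{N+1}-P$. A nonzero polynomial of degree at most $k$ which vanishes on $Z$ would give an output equation with $Q=0$. Both are excluded.
\end{proof}

The answer to Problem \ref{prob} can now be read off.

\begin{corollary}\label{cor:curve}
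\begin{itemize}
\item[(a)] If a rational system on a variety of dimension $n$ has an observable canonical form, then all its sufficiently long forms have drift degree at most $n+1$. For a generic polynomial system with $d\ge2$, every form has drift degree at least $n+1$.
\item[(b)] Let $m>n$ and $d\ge2$, and put
\[
 \tau=(m-n)\,d^{\,n/(m-n)},\qquad C_n=2^n(n+1)^{2n},\qquad c_n=6^{-n-1}(n+1)^{-n}.
\]
The conclusions of Theorem \ref{th:main}(a) hold if $M\ge C_n\tau$, and those of Theorem \ref{th:main}(b) hold if $M\le c_n\tau$.
\item[(c)] Fix $n$ and let $d\to\infty$. Let $k(N)$ be the drift degree of the form of length $N>n$ of a generic polynomial system. Then $\dim\cP_{N,k(N)}$ is $\Theta(d^{\,n(n+1)})$ for $N=n+1$, and its minimum over $N$ is $d^{\,n+o(1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Combine Proposition \ref{prop:upper}(b) and (c) with the case $k\le n$ of Theorem \ref{th:main}(b).

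(b) Put $\rho=m-n\le M$. The usual estimates of binomial coefficients give $M/\rho\le B^{1/\rho}\le6M/\rho$. Moreover $m=n+\rho\le(n+1)^\rho$. If $M\ge C_n\tau$, then $B^{1/\rho}\ge C_nd^{\,n/\rho}\ge(2m^2d)^{n/\rho}$. If $M\le c_n\tau$, then $B^{1/\rho}\le6c_nd^{\,n/\rho}\le(d/(6m))^{n/\rho}$.

(c) By (b), $k(n+1)=\Theta(d^n)$, and the first claim follows from (\ref{eq:dim}). For $N=k=m$, both $B$ and $\dim\cP_{m,m}$ equal $4^{m+o(m)}$. Theorem \ref{th:main}(a) therefore applies for some $m=(1+o(1))\frac n2\log_2d$, and then $\dim\cP_{m,m}=d^{\,n+o(1)}$.

Conversely, let $k=k(N)$. By Theorem \ref{th:main}(b), $m>n$ and $B>(d/(6m))^n$. By (\ref{eq:dim}) and (\ref{eq:count}), $\dim\cP_{N,k}\ge\binom{M+m}{m}\ge\max(B,2^m)$. If $m\ge n\log_2d$, then $2^m\ge d^n$. Otherwise $B\ge d^{\,n-o(1)}$.
\end{proof}

The same bounds hold if the input is retained and its derivatives may occur in the coefficients. Let $u_0,u_1,\dots$ be indeterminates which stand for $u,u',\dots$, and put
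\[
 \delta=L_{f_0}+u_0L_{f_1}+\sum_{j\ge0}u_{j+1}\frac{\partial}{\partial u_j}.
\]
An \emph{input-output equation of type $(N,k)$} is a nonzero $R\in\cP_{N,k}\otimes\C[u_0,u_1,\dots]$ with $R(h,\delta h,\dots,\delta^Nh)=0$. Its degree in the $u_j$ is not restricted.

\begin{corollary}
Under the assumptions of Theorem \ref{th:main}(a), every system in $S(n,d)$ has an input-output equation of type $(N,k)$ which does not involve $z_{N+1}$. Under the assumptions of Theorem \ref{th:main}(b), a generic polynomial system has no input-output equation of type $(N,k)$.
\end{corollary}

\begin{proof}
One has $\delta^jh=p_j/q^{2j+1}$, where $p_j$ has degree at most $(2j+1)d$ in $x$. The count of Proposition \ref{prop:upper}(a) thus applies over the field $\R(u_0,u_1,\dots)$. Clearing denominators gives the first claim.

For the second claim, note that $\delta^jh-b_{j+1}$ has only terms of positive degree in $u_0,u_1,\dots$. Let $R$ be an input-output equation, and let $R_0$ be its nonzero homogeneous part of lowest degree in these indeterminates. Then $R_0(b_1,\dots,b_{N+1})=0$. Every nonzero coefficient of $R_0$, regarded as a polynomial in $u_0,u_1,\dots$, is an output equation of type $(N,k)$. This contradicts Theorem \ref{th:main}(b).
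\end{proof}

\section{CONCLUDING REMARKS}

For a generic polynomial system, length and drift degree play symmetric roles up to the constants of Corollary \ref{cor:curve}. Each must be at least $n+1$, and if either equals $n+1$ then the other must be at least of order $d^n$. The best constants are not determined here. It also remains open whether, for generic systems, the input terms and the equations of the variety can be lowered to the same degree as the drift, and what the corresponding threshold is for several outputs.

\end{document}
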